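\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cJ}{\mathcal J}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{\bf Mean field games with bounded controls:\\ logarithmic singularities of the density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the second order mean field game system on $\R^d$ with a linear congestion cost, no terminal cost, and cost-free controls in a compact convex set $U$. For a bounded initial density the solution is unique, and at positive times its density is log-Lipschitz in space. We show that the logarithm cannot be removed. For every sufficiently short horizon we construct a positive, real analytic, rapidly decreasing initial density for which the density has, at an interior time, exactly the modulus of continuity $r\log(1/r)$. This is done when $U$ is a Euclidean ball and $d$ is large, for a suitable smooth, uniformly convex, symmetric $U$ in each dimension $d\ge2$, and for every $U$ without a centre of symmetry. In contrast, for $d=1$ and the coupling $F(\rho)=\rho$, Lipschitz data give a Lipschitz density for every convex Lipschitz Hamiltonian and every horizon.\smallskip\\
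{\bf Keywords:} mean field game, Fokker--Planck equation, free boundary, optimal regularity.\\
{\bf MSC Codes:} 35Q89, 49N80, 35B65, 35R35.
\end{abstract}

\section{Introduction}

The subject of this work is the regularity of solutions to the mean field game system
\begin{equation}\label{mfg}
\begin{array}{ll}
\rho_t-\nu\Delta\rho+\dv(\rho u)=0,\quad u\in H_q(\nabla p),&\text{in }Q_T=(0,T)\times\R^d,\\[1mm]
p_t+\nu\Delta p+H(\nabla p)=k(x)\rho&\text{in }Q_T,\\[1mm]
\rho(0)=\rho_0,\quad p(T)=0&\text{in }\R^d,
\end{array}
\end{equation}
where $\nu>0$ and $H_q$ is the subdifferential of a convex Lipschitz function $H$. Our main interest is in the case
\begin{equation}\label{model}
H(q)=\max_{u\in U}q\cdot u,\qquad k\equiv1\ \text{ or }\ k(x)=e^{-|x|^2},
\end{equation}
with $U\subset\R^d$ compact and convex. Systems of this kind go back to J.-M.~Lasry and P.-L.~Lions \cite{LL} and to M.~Huang, R.~Malham\'e and P.~Caines \cite{HMC}. In the game behind \eqref{mfg}--\eqref{model}, a player moves according to $dX_t=u_t\,dt+\sqrt{2\nu}\,dW_t$, with $u_t\in U$, and pays $\int_0^Tk(X_t)\rho(t,X_t)\,dt$, where $\rho$ is the density of the population. The value function is $-p$.

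V.~Barbu \cite{B} studied existence and uniqueness for a class of systems with bounded controls by treating them as optimality systems for the Fokker--Planck equation, and obtained solutions in Sobolev spaces. His model example is the ball, for which $H$ is a multiple of $|q|$. He observed that the system is then a free boundary problem, with free boundary $\{\nabla p=0\}$. (For related existence and uniqueness results see \cite{A,DMS,OS1,OS2}.) We ask how much regularity such a theory can deliver when the data are as good as possible. The Gaussian weight is allowed in \eqref{model} because the hypotheses of \cite{B} require a running cost that is integrable in $x$.

Since the drift is bounded, $\rho(t)$ has the modulus of continuity $r\log(1/r)$. This estimate uses neither the second equation nor the monotonicity of the coupling. Our main result, Theorem \ref{t1}, shows that it is nevertheless optimal. For short horizons and suitable analytic data, the density develops exactly this modulus at an interior time. This happens for $H(q)=|q|$ if $d$ is large, and for a suitable smooth norm $H$ in every dimension $d\ge2$. By a simpler mechanism it also happens whenever $U$ has no centre of symmetry (Theorem \ref{t2}). It cannot happen if $d=1$ and $k\equiv1$ (Theorem \ref{t3}).

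The closest earlier examples that we know are those of Y.~Osborne and I.~Smears \cite{OS1} (see also \cite[Remark 3.1]{OS2}). They are stationary equilibria whose density belongs to $H^s$ for all $s<3/2$ but not to $H^{3/2}$. This is the regularity of a corner, and it is compatible with a bounded gradient. There is also a reason to expect a bounded gradient. If $H(q)=|q|$, then eliminating $\rho$, freezing coefficients and dropping lower order terms leads to
\[
(\nu^2\Delta^2-\partial_t^2)p=c\,\dv\frac{\nabla p}{|\nabla p|},\qquad c>0 .
\]
In the stationary case this is, up to constants, the divergence of the system $\Delta v=v/|v|$ for $v=\nabla p$. Solutions of that system have locally bounded second derivatives, by N.~Uraltseva \cite{U} in the scalar case and by L.~Du, X.~Tang and C.~Wang \cite{DTW} in general. The corresponding bound for \eqref{mfg} would be a bound on $\nabla\rho$.

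The proof of Theorem \ref{t1} has three parts. At a point where $\nabla p$ and $D^2p$ vanish, the cubic part of $p$ at scale $r$ obeys an approximate autonomous differential equation in $\log(1/r)$. We find a cone of cubics in which this equation produces linear growth. Then we select the initial density by a topological argument, so that the cubic stays in the cone at all scales. The idea of following a Taylor polynomial through the scales comes from the work of J.~Andersson, H.~Shahgholian and G.~Weiss on the unstable obstacle problem \cite{ASW} (see also \cite{AW}). There the energy is not convex, whereas \eqref{mfg} is strictly monotone. The selection argument is a form of Wa\.zewski's method, as used for blow-up problems in \cite{MZ}.

\bigskip\noindent{\bf Notation.} The norm of $L^r=L^r(\R^d)$ is $|\cdot|_r$. The operators $\nabla$, $D^n$ and $\dv$ act in $x$. We set $S_t=e^{t\Delta/2}$, and $\E[\phi]=(S_1\phi)(0)$ is the standard Gaussian average of a tempered distribution $\phi$. Thus $\E[\partial_i\phi]=\E[x_i\phi]$. We put $\|(t,x)\|=\max\{|t|^{1/2},|x|\}$ and write $\mathcal C^\alpha$ for the corresponding parabolic H\"older spaces. In particular, the $\mathcal C^{5/2}$ norm of $p$ controls the $\mathcal C^{1/2}$ norm of $D^2p$ and the $\frac34$-H\"older norm of $\nabla p$ in $t$. The weight of the monomial $t^nx^\beta$ is $2n+|\beta|$.

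\section{The system with a bounded initial density}

In this section we collect the standard facts that we need and prepare the initial data. We assume that
\begin{itemize}
\item[(i)] $H$ is convex and Lipschitz, and $H(0)=0$;
\item[(ii)] $k$ is Lipschitz and $0<k\le1$;
\item[(iii)] $\rho_0\in L^1\cap L^\infty$ and $\rho_0\ge0$.
\end{itemize}
A dilation of $x$ preserves these hypotheses and reduces the system to $\nu=\frac12$. A \emph{solution} is then a pair with $\rho,p,\nabla p\in L^\infty(0,T;L^1\cap L^\infty)$ such that
\begin{equation}\label{duh}
\rho(t)=S_t\rho_0-\int_0^tS_{t-s}\dv(\rho u)(s)\,ds,\qquad
p(t)=\int_t^TS_{s-t}\big(H(\nabla p)-k\rho\big)(s)\,ds
\end{equation}
for some Borel field $u\in H_q(\nabla p)$. After changing $u$ on a null set, we may assume that this inclusion holds everywhere.

\begin{proposition}\label{p1}
Under {\rm(i)--(iii)} there is a unique solution $(\rho,p)$. It satisfies $\rho\ge0$ and, for $0<t_1<T$,
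\begin{equation}\label{bounds}
\sup_{Q_T}\,(\rho+|p|+|\nabla p|)\le C|\rho_0|_\infty,\qquad
\|\rho\|_{\mathcal C^{1/2}}+\|p\|_{\mathcal C^{5/2}}\le C_{t_1}|\rho_0|_\infty\ \text{ on }[t_1,T]\times\R^d .
\end{equation}
The constants depend on $H$ and $k$ only through upper bounds for their Lipschitz constants.

Suppose that $(H^n,k^n,\rho_0^n)$ also satisfy {\rm(i)--(iii)}, that $H^n\to H$ and $k^n\to k$ locally uniformly with bounded Lipschitz constants, and that $\rho_0^n\to\rho_0$ in $L^1\cap L^\infty$. Then $\rho^n,p^n,\nabla p^n,D^2p^n$ converge to $\rho,p,\nabla p,D^2p$ locally uniformly in $Q_T$.
\end{proposition}

\begin{proof}
Let $L$ bound the Lipschitz constants of the Hamiltonians. Let $\mathcal U$ be the set of fields with $|u|\le L$, equipped with the weak$^*$ topology. We have $|\nabla S_t\phi|_r\le Ct^{-1/2}|\phi|_r$ for $1\le r\le\infty$. So, for $u\in\mathcal U$, the contraction principle on consecutive short intervals gives a unique solution $\rho^u$ of the first equation in \eqref{duh}, and then a unique solution $p^u$ of the second. They obey the first bound in \eqref{bounds}. Both lie in $L^2(0,T;H^1)\cap W^{1,2}(0,T;H^{-1})$, and $\rho^u\ge0$ by the weak maximum principle. By \eqref{duh}, $\rho^u$ and $\nabla p^u$ are bounded in $\mathcal C^{1/2}$ for $t\ge t_1$. The Schauder estimate for the heat equation \cite[Ch.~IV]{LSU} then gives the second bound.

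Let $u_n\to u$ in $\mathcal U$, and let the data converge as in the statement. By the Arzel\`a--Ascoli theorem and the uniqueness just proved, the corresponding pairs $(\rho^n,p^n)$ converge to $(\rho^u,p^u)$ in the stated sense. If $v_n\in H^n_q(\nabla p^n)$ and $v_n\to v$ in $\mathcal U$, we may pass to the limit in
\[
v_n\cdot(q-\nabla p^n)\le H^n(q)-H^n(\nabla p^n)
\]
and get $v\in H_q(\nabla p^u)$. In particular, for fixed data the map $u\mapsto\{v\in\mathcal U:v\in H_q(\nabla p^u)\}$ has a closed graph. Its values are nonempty and convex, so it has a fixed point by the Kakutani--Fan--Glicksberg theorem.

For two solutions, the computation of \cite{LL} and the subgradient inequality give
\[
\frac d{dt}\int(\rho_1-\rho_2)(p_1-p_2)\,dx\ge\int k(\rho_1-\rho_2)^2\,dx .
\]
The integral on the left vanishes at $t=0$ and at $t=T$. Hence $\rho_1=\rho_2$, and so $p_1=p_2$. The stability assertion follows from uniqueness and the preceding paragraph.
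\end{proof}

\begin{proposition}\label{p2}
For each $t\in(0,T]$ there is $C$ such that
\begin{equation}\label{loglip}
|\rho(t,x+\xi)-\rho(t,x)|\le C|\xi|\log(1/|\xi|),\qquad x\in\R^d,\ 0<|\xi|\le\tfrac12 .
\end{equation}
\end{proposition}

\begin{proof}
Let $f=\rho u$. For $0<\tau\le\min\{t,1\}$ put
\begin{equation}\label{rhotau}
\rho^\tau=S_t\rho_0-\int_\tau^tS_s\dv f(t-s)\,ds .
\end{equation}
Since $|D^nS_s\dv f|_\infty\le Cs^{-(n+1)/2}$, we have $|\rho(t)-\rho^\tau|\le C\tau^{1/2}$, $|\nabla\rho^\tau|\le C(1+|\log\tau|)$ and $|D^2\rho^\tau|\le C\tau^{-1/2}$. Therefore, for small $\xi$,
\begin{equation}\label{incr}
\rho(t,x+\xi)-\rho(t,x)=\xi\cdot\nabla\rho^{\tau}(x)+O(|\xi|),\qquad\tau=|\xi|^2,
\end{equation}
and \eqref{loglip} follows.
\end{proof}

Now consider \eqref{mfg}--\eqref{model} with a given $\nu>0$, and set $\eps=(T/8\nu)^{1/2}$. We replace $t$, $x$, $p$ by $\frac T2+\frac T4t$, $2\nu\eps x$, $\frac T4p$. The system becomes
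\begin{equation}\label{resc}
\begin{array}{ll}
\rho_t-\frac12\Delta\rho+\eps\dv(\rho u)=0,\quad u\in H_q(\nabla p),\qquad&\rho(-2)=\rho_0,\\[1mm]
p_t+\frac12\Delta p+\eps H(\nabla p)=k(2\nu\eps x)\rho,&p(2)=0 .
\end{array}
\end{equation}
By Proposition \ref{p1}, as $\eps\to0$ its solution converges to
\[
\rho^0(t)=S_{t+2}\rho_0,\qquad p^0(t)=-\frac12\int_{t+2}^{6-t}S_s\rho_0\,ds ,
\]
uniformly for $\rho_0$ in compact subsets of $L^1\cap L^\infty$. These two formulas make sense for every bounded $\rho_0$.

Let $\mathcal X$ be the span of the monomials $x^\beta$, $1\le|\beta|\le3$, and $tx_i$. Let $\cJ\rho_0\in\mathcal X$ be the corresponding part of the Taylor expansion of $p^0$ at $(0,0)$. We write $x=(x_1,y)$ with $y\in\R^m$, $m=d-1$. An object is called \emph{axisymmetric} if it is invariant under all orthogonal transformations of $y$.

\begin{proposition}\label{p3}
Let $\mathcal K\subset\mathcal X$ be compact. There are $\lambda>0$ and an affine map $J\mapsto\rho_0^J$ such that, for $J\in\mathcal K$, $\rho^J_0$ is a positive real analytic Schwartz function with $\cJ\rho_0^J=\lambda J$. If every $J\in\mathcal K$ is axisymmetric, the $\rho_0^J$ can be taken axisymmetric.
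\end{proposition}

\begin{proof}
For $\rho_0=e^{i\xi\cdot x}$ and $s=|\xi|^2>0$ we have
\[
p^0(0)=-s^{-1}(e^{-s}-e^{-3s})\rho_0,\qquad p^0_t(0)=\tfrac12(e^{-s}+e^{-3s})\rho_0 .
\]
A linear functional that annihilates all $\cJ e^{i\xi\cdot x}$ therefore gives an identity $Q(\xi)=(b\cdot\xi)|\xi|^2\coth|\xi|^2$, where the polynomial $Q$ and the vector $b$ carry the coefficients of the functional. Since $\coth r^2$ is not a rational function, $b=0$ and $Q=0$. Hence there is a linear map $J\mapsto\phi_J$ into the real trigonometric sums with $\cJ\phi_J=J$.

Let $G_R=e^{-|x|^2/R^2}$. As $R\to\infty$, $\cJ G_R\to\cJ1=0$, and the map $J\mapsto\cJ(G_R\phi_J)$ tends to the identity. So, for $R$ large and $\lambda$ small, the equation $\cJ(G_R(1+\phi_{J'}))=\lambda J$ has a solution $J'$, affine in $J$, with $|\phi_{J'}|\le\frac12$ for $J\in\mathcal K$. Take $\rho_0^J=G_R(1+\phi_{J'})$. In the axisymmetric case, average it over $O(m)$.
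\end{proof}

Under \eqref{model}, the system is invariant under multiplication of $(\rho,p)$ by a positive constant. We may therefore ignore the normalization of the mass.

\section{The main results}

\begin{theorem}\label{t1}
Let $H$ and $k$ be as in \eqref{model}, and consider the following two cases.
\begin{itemize}
\item[\rm(a)] $U=\{|u|\le R\}$ with $R>0$, and $d\ge d_0$, where $d_0$ is an absolute constant.
\item[\rm(b)] $d\ge2$ is arbitrary, and $U=-U$ is a suitable convex body with $C^\infty$ boundary of positive curvature.
\end{itemize}
In either case, for every $\nu>0$ there is $T_0>0$ with the following property. For each $T\in(0,T_0]$ there are a positive real analytic probability density $\rho_0$ in the Schwartz class, a point $x_0$ and a unit vector $e$ such that the solution of \eqref{mfg} satisfies
\begin{equation}\label{sing}
\liminf_{r\downarrow0}\frac{\rho(T/2,x_0+re)-\rho(T/2,x_0)}{r\log(1/r)}>0 .
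\end{equation}
\end{theorem}

\begin{theorem}\label{t2}
The conclusion of Theorem {\rm\ref{t1}} also holds for every $d\ge2$ and every compact convex set $U\subset\R^d$ that has no centre of symmetry.
\end{theorem}

The restriction $d\ge2$ is necessary, at least for $k\equiv1$.

\begin{theorem}\label{t3}
Let $d=1$, $k\equiv1$ and $\nu,T>0$. Let $H$ satisfy {\rm(i)}, and let $0\le\rho_0\in L^1\cap W^{1,\infty}$. Then
\[
\sup_{0\le t\le T}|\rho_x(t)|_\infty\le|\rho_0'|_\infty+C|\rho_0|_\infty,
\]
where $C$ depends only on $\nu$, $T$ and the Lipschitz constant of $H$.
\end{theorem}

\begin{remark}
For $k=e^{-|x|^2}$, the examples of Theorem \ref{t1} meet all the assumptions of \cite[Theorem 3.3]{B}, including those for uniqueness, with running cost $g=\frac12k(x)\rho^2$ and terminal cost $g_0=0$. So its conclusion cannot be improved to $\rho(t)\in W^{1,\infty}_{\rm loc}$ for $t>0$, even for analytic data. By Proposition \ref{p1}, the singularity is also seen by regularizations. If smooth Hamiltonians $H^n$ converge to $H$ as in that proposition, then $|\nabla\rho^n(T/2)|_\infty\to\infty$.
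\end{remark}

\begin{remark}
We do not compute $d_0$, and we do not know whether the density is always Lipschitz for the Euclidean ball in dimensions $2$ and $3$. The data in Theorem \ref{t1} are selected from a five-parameter family, and we do not claim that they are generic.
\end{remark}

\section{Proof of Theorem \ref{t1}}

We work with \eqref{resc} for $\eps\le1$, and we write $0$ for the point $(t,x)=(0,0)$. With $\cA=\partial_t+\frac12\Delta$, the system reads
\begin{equation}\label{lin}
\rho_t-\tfrac12\Delta\rho=-\dv f,\qquad\cA p=\rho-h,
\end{equation}
where $f=\eps\rho u$ and $h=\eps H(\nabla p)+(1-k(2\nu\eps x))\rho$. For $0<\tau\le1$ we define
\[
W_\tau=S_\tau\Big(p(\tau)-\frac12\int_{-\tau}^\tau\rho(s)\,ds\Big),\qquad
\Theta_\tau=\frac12S_\tau\big(\rho(\tau)+\rho(-\tau)-\Delta p(\tau)\big),
\]
\[
\Pi_\tau(t,x)=\tfrac16D^3W_\tau(0)[x,x,x]+t\,x\cdot\nabla\Theta_\tau(0).
\]
The coefficients of $\Pi_\tau$ are locally Lipschitz in $\tau$. Indeed, \eqref{lin} gives
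\begin{equation}\label{ident}
\begin{aligned}
-\partial_\tau W_\tau&=S_\tau\Big(\frac12\int_{-\tau}^\tau\dv f(s)\,ds+h(\tau)\Big),\\
-\partial_\tau\Theta_\tau&=\frac12S_\tau\big(\dv f(\tau)-\dv f(-\tau)-\Delta h(\tau)\big).
\end{aligned}
\end{equation}
If $f=h=0$, then $\Pi_\tau$ does not depend on $\tau$. Letting $\tau\to0$, we see that it is then the part of weight $3$ in the Taylor expansion of $p$ at $0$. The next lemma shows that, at a point where $\nabla p$ and $D^2p$ vanish, it describes the solution at scale $\sqrt\tau$.

\begin{lemma}\label{l1}
Let $|\rho_0|_\infty\le M$, and suppose that
\begin{equation}\label{deg}
\nabla p(0)=0,\qquad D^2p(0)=0 .
\end{equation}
Put $r=\sqrt\tau$ and $\eta(r)=\eps+\sqrt r$. Then, for $|t|\le\tau\le1$ and $x\in\R^d$,
\begin{equation}\label{approx}
|\nabla p-\nabla\Pi_\tau|\le C\eta(r)\frac{(r+|x|)^3}r,\qquad
|\rho-\rho(0)-\cA\Pi_\tau|\le C\eta(r)\frac{(r+|x|)^2}r .
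\end{equation}
The constant $C$ depends only on $d$, $\nu$, $U$ and $M$.
\end{lemma}

\begin{proof}
By \eqref{bounds} and \eqref{deg}, $|\nabla p|\le C\|(t,x)\|^{3/2}$ for $|t|\le1$. Also $1-k(x)\le|x|^{3/2}$. Hence
\begin{equation}\label{fh}
|f|\le C\eps,\qquad|h|\le C\eps\|(t,x)\|^{3/2}\qquad\text{for }|t|\le1 .
\end{equation}
Let $K_r=\{\|(t,x)\|\le r\}$ and
\[
N(r)=\min_P\Big(r^{-2}\sup_{K_r}|\nabla(p-P)|+r^{-1}\sup_{K_r}|\rho-\cA P|\Big),
\]
where $P$ ranges over the polynomials of weight at most $3$. Let $P_r$ be a minimizer. For every such $P$, the pair $(\cA P,P)$ solves \eqref{lin} with $f=h=0$.

Let $(\rho_1,p_1)$ solve \eqref{lin} with sources $1_{K_r}f$, $1_{K_r}h$ and with $\rho_1(-r^2)=0$, $p_1(r^2)=0$. By Duhamel's formula and \eqref{fh}, $|\rho_1|\le C\eps r$ and $|\nabla p_1|\le C\eps r^2$. The pair
\[
(\rho-\rho_1-\cA P_r,\ p-p_1-P_r)
\]
solves the homogeneous system inside $K_r$. We apply the interior derivative estimates for the heat equation to its first component, and then to the gradient of its second component. Subtracting the Taylor polynomial of weight $3$ of the second component, we obtain
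\[
N(\vartheta r)\le C\vartheta N(r)+C\vartheta^{-2}\eps,\qquad0<\vartheta\le\tfrac12 .
\]
Fix $\vartheta$ with $C\vartheta\le\vartheta^{1/2}$. Since $N(1)\le C$, iteration gives $N(r)\le C\eta(r)$.

Evaluating at $0$, we get $|\nabla P_r(0)|\le C\eta(r)r^2$ and $|\cA P_r(0)-\rho(0)|\le C\eta(r)r$. Let $\hat P_r$ be the part of $P_r$ of weight exactly $3$, and let $|\hat P_r|$ be the norm of its coefficients. Comparing two minimizers on the smaller cylinder, we find for $r/2\le r'\le r$ that
\[
|\hat P_r-\hat P_{r'}|\le C\eta(r),\qquad|D^2P_r(0)-D^2P_{r'}(0)|\le C\eta(r)r .
\]
In particular $|\hat P_r|\le C(1+|\log r|)$. As $\nabla p(0,x)=o(|x|)$, it follows that $D^2P_r(0)\to0$. Summing over dyadic scales then gives $|D^2P_r(0)|\le C\eta(r)r$. Thus the bound for $N(r)$ is also achieved, with a larger constant, by the polynomial $\rho(0)t+\hat P_r$.

For $r\le R\le1$, dyadic summation gives $\eta(R)+|\hat P_R-\hat P_r|\le C\eta(r)R/r$. Taking $R=\max\{r,|x|\}$, we obtain \eqref{approx} for $|x|\le1$, with $\hat P_r$ in place of $\Pi_\tau$. The same bounds hold for $|x|\ge1$, because $\rho$ and $\nabla p$ are bounded and $1+|\hat P_r|\le C\eta(r)/r$.

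Finally, $\Pi_\tau$ depends linearly on $\rho$ and $\nabla p$ in the strip $|t|\le\tau$. For the pair $(\rho(0)+\cA\hat P_r,\ \rho(0)t+\hat P_r)$ it equals $\hat P_r$. Inserting the bounds just obtained in its definition gives $|\Pi_\tau-\hat P_r|\le C\eta(r)$, and \eqref{approx} follows.
\end{proof}

From now on $U$ and $\rho_0$ are axisymmetric. By uniqueness so is the solution, and therefore
\[
\Pi_\tau=\tfrac13a\,x_1^3+b\,x_1|y|^2+c\,tx_1,\qquad\cA\Pi_\tau=(a+mb+c)x_1 .
\]
We regard $a,b,c$ as functions of $\ell=\log(1/\tau)$. To describe their evolution we define, for arbitrary $(a,b,c)$ with $b\ne0$,
\[
\kappa^c=\dv\big[H_q(ax_1^2+b|y|^2+c,\ 2bx_1y)\big],\qquad I_n(c)=\E[x_1^n\kappa^c],
\]
and the vector field $V=(V_a,V_b,V_c)$ with components
\begin{equation}\label{V}
V_a=\frac14\int_{-1}^1\E[\partial_1^3\kappa^{c\sigma}]\,d\sigma,\quad
V_b=\frac1{4m}\int_{-1}^1\E[\partial_1\Delta_y\kappa^{c\sigma}]\,d\sigma,\quad
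V_c=\frac{I_1(c)-I_1(-c)}2 .
\end{equation}
The argument of $H_q$ has Jacobian $4b(2bx_1)^{m-1}(ax_1^2-b|y|^2)$, which vanishes only on a null set. So $H$ is differentiable at this argument for almost every $x$, and $\kappa^c$ is a well defined distribution. Subgradients converge at points of differentiability. By dominated convergence, $V$ is therefore jointly continuous in $(a,b,c)$ and in $U$ (for the Hausdorff distance). It is positively homogeneous of degree $0$ in $(a,b,c)$.

The distribution $\partial_1\kappa^0$ is homogeneous of degree $-2$, so $\E[\Delta\partial_1\kappa^0]=\E[x\cdot\nabla\partial_1\kappa^0]=-2I_1(0)$. Consequently,
\begin{equation}\label{V0}
2V_a=I_3(0)-3I_1(0),\qquad2mV_b=I_1(0)-I_3(0)\qquad\text{when }c=0 .
\end{equation}

On the set $\{a>0>b\}$ we use the coordinates
\[
z=-b/a,\qquad w=c/(az^j),
\]
where $j\in\{0,1\}$ will be chosen later. Along the flow of $V$ we have $a\dot z=Z(z,w)$ and $a\dot w=Y(z,w)$, where
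\[
Z=-V_b-zV_a,\qquad
Y=\begin{cases}V_c-wV_a&\text{if }j=0,\\ (V_c+wV_b)/z&\text{if }j=1.\end{cases}
\]

\begin{lemma}\label{l2}
Suppose that there are $j\in\{0,1\}$ and a rectangle $\cR=[z_-,z_+]\times[-w_0,w_0]$, with $0<z_-<z_+$ and $w_0>0$, such that
\begin{itemize}
\item[\rm(R1)] $V_a>0$ and $1-mz+z^jw>0$ on $\cR$;
\item[\rm(R2)] $Z$ is positive on one of the sides $z=z_\pm$ and negative on the other;
\item[\rm(R3)] $\pm Y>0$ on the side $w=\pm w_0$.
\end{itemize}
Then the conclusion of Theorem {\rm\ref{t1}} holds for $U$, with $x_0=0$ and $e=e_1$.
\end{lemma}

\begin{proof}
Take a closed rectangle $\cR'\subset\{z>0\}$ that contains $\cR$ in its interior, and let $\Omega=[-1,1]^3\times\cR'$. For $\omega\in\Omega$ put
\[
J_\omega=\omega_1x_1+\omega_2x_1^2+\omega_3|y|^2+\tfrac13x_1^3-\omega_4x_1|y|^2+\omega_4^j\omega_5\,tx_1 .
\]
We solve \eqref{resc} with the data given by Proposition \ref{p3} for this family, and we let $\lambda$ be the constant given there. By Proposition \ref{p1}, $(a,b,c)$ is continuous in $(\omega,\ell)$, and $\nabla p(0)$ and $D^2p(0)$ are continuous in $\omega$. For small $\eps$, $\rho(0)$ is bounded below by a positive constant independent of $\omega$ and $\eps$.

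We claim that for every $\delta>0$ there are $\ell_1,\eps_1>0$ with the following property. If $\eps\le\eps_1$ and \eqref{deg} holds, then
\begin{equation}\label{ode}
\Big|\frac1{\eps\rho(0)}\,\frac d{d\ell}(a,b,c)-V(a,b,c)\Big|\le\delta
\end{equation}
for almost every $\ell\ge\ell_1$ at which $a\ge\lambda/4$ and $(z,w)\in\cR'$.

To see this, put $f^\tau(\sigma,x)=f(\tau\sigma,\sqrt\tau x)$. By \eqref{ident} and \eqref{fh}, for almost every $\ell$,
\begin{align*}
\frac d{d\ell}D^3W_\tau(0)&=\frac12\int_{-1}^1\E[D^3\dv f^\tau(\sigma)]\,d\sigma+O(\eps\tau^{1/4}),\\
\frac d{d\ell}\nabla\Theta_\tau(0)&=\frac12\E[\nabla\dv(f^\tau(1)-f^\tau(-1))]+O(\eps\tau^{1/4}).
\end{align*}
Consider any sequence of admissible $(\omega,\eps,\tau)$ along which $\eps,\tau\to0$ and $a^{-1}\Pi_\tau$ converges to a polynomial $P$. By \eqref{approx},
\[
(a\tau)^{-1}\nabla p(\tau\sigma,\sqrt\tau x)\to\nabla P(\sigma,x),\qquad|\sigma|\le1 .
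\]
By \eqref{bounds}, $\rho(\tau\sigma,\sqrt\tau x)/\rho(0)\to1$. Since $H_q$ is homogeneous of degree $0$, it follows that $f^\tau/(\eps\rho(0))\to H_q(\nabla P)$ boundedly, for every $\sigma$ and almost every $x$. By \eqref{V}, the left side of \eqref{ode} tends to $0$ along the sequence. As $\cR'$ is compact, the claim follows.

We fix $\delta$ so small that \eqref{ode} has three consequences. First, $\dot a\ge c_0\eps$ on $\cR$, with $c_0>0$. Second, $\dot z$ has the strict sign of $Z$ near the sides $z=z_\pm$. Third, $\dot w$ has the strict sign of $Y$ near the sides $w=\pm w_0$. This fixes $\ell_1$. As $\eps\to0$ we have, uniformly in $\omega$, $a(\ell_1)\to\lambda$ and
\begin{equation}\label{lim}
\big(\partial_1p(0),\partial_1^2p(0),\Delta_yp(0),z(\ell_1),w(\ell_1)\big)\to(\lambda\omega_1,2\lambda\omega_2,2m\lambda\omega_3,\omega_4,\omega_5).
\end{equation}
Let $\eps\le\eps_1$ be small, so that in particular $a(\ell_1)\ge\lambda/2$. We define five continuous functions on $\Omega$. The first three are $\Phi_1=\partial_1p(0)$, $\Phi_2=\partial_1^2p(0)$ and $\Phi_3=\Delta_yp(0)$.

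Let $O^\pm$ be the set of $\omega$ for which there is $\ell\ge\ell_1$ such that $\pm w(\ell)>w_0$, while $a>0>b$ and $\pm w>-w_0$ on $[\ell_1,\ell]$. These two sets are relatively open and disjoint. By \eqref{lim}, they contain the upper and the lower $\omega_5$-face of $\Omega$, respectively. We put
\[
\Phi_5=\dist(\cdot,\Omega\setminus O^+)-\dist(\cdot,\Omega\setminus O^-).
\]
This function vanishes exactly off $O^+\cup O^-$. If $Z$ points out of $\cR$ on the sides $z=z_\pm$, we define $\Phi_4$ in the same way, with $z$ and $z_\pm$ in place of $w$ and $\pm w_0$. If $Z$ points into $\cR$, we put $\Phi_4=z(\ell_1)-\frac12(z_-+z_+)$.

Each $\Phi_i$ is positive on the upper $\omega_i$-face and negative on the lower one. By the Poincar\'e--Miranda theorem, the five functions have a common zero $\omega$. For this $\omega$, axisymmetry gives \eqref{deg}, and $(z,w)(\ell_1)\in\cR$.

Suppose that $(z,w)$ meets $\partial\cR$, and let $\ell_*\ge\ell_1$ be the first time it does so. Then $a$ increases on $[\ell_1,\ell_*]$, so \eqref{ode} applies near $\ell_*$. If the point reached lies on an outward side, the trajectory crosses that side immediately. Then $\Phi_4(\omega)\ne0$ or $\Phi_5(\omega)\ne0$, which is false. If it lies on an inward side, then $\ell_*>\ell_1$, and the sign of $\dot z$ just before $\ell_*$ gives a contradiction.

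Hence $(z,w)\in\cR$ and $a(\ell)\ge c_0\eps(\ell-\ell_1)$ for all $\ell\ge\ell_1$. By \eqref{approx}, with $\ell=2\log(1/r)$,
\[
\rho(0,re_1)-\rho(0)\ge r\,a(\ell)\min_{\cR}(1-mz+z^jw)-Cr .
\]
In the original variables this gives \eqref{sing}. The argument applies to every sufficiently small $\eps$, that is, to every sufficiently small $T$.
\end{proof}

It remains to find the rectangles. We evaluate $V$ at $a=1$.

\begin{lemma}\label{l3}
If $H(q)=|q|$ and $d$ is large enough, then {\rm(R1)--(R3)} hold with $j=1$, $z_-=\frac1{5m}$, $z_+=\frac1{3m}$ and some $w_0>0$.
\end{lemma}

\begin{proof}
Write $z=\zeta/m$, so that $\frac15\le\zeta\le\frac13$. All estimates below are uniform in $\zeta$. Put
\[
v=x_1^2,\qquad s=z|y|^2,\qquad\beta=4zsv,\qquad D=\big((v-s)^2+\beta\big)^{1/2}.
\]
Then $\kappa^0=\dv n$, where $n=(n_1,n')=(v-s,-2zx_1y)/D$, and $y\cdot n'=-2x_1s/D$. Under $\E$ the variables $v$ and $s$ are independent. The first has density $\gamma(v)=(2\pi v)^{-1/2}e^{-v/2}$. The second satisfies $\E|s-\zeta|=O(m^{-1/2})$, and it lies in $[\frac1{10},1]$ outside an event of probability $O(e^{-c_1m})$, where $c_1>0$.

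We have $D^2=(1-z)(v-s)^2+z(v+s)^2$, and so $D\ge z^{3/2}|x|^2$. Hence all the integrands below have $L^2$ norms bounded by a power of $m$, and the exceptional event contributes $o(1)$ as $m\to\infty$.

For $s\in[\frac1{10},1]$ we write
\[
D^2=\xi^2+\alpha^2,\qquad\xi=v-s+2zs,\qquad\alpha^2=4z(1-z)s^2\asymp\frac1m .
\]
Let $\chi(v)$ be $\gamma(v)$ times a polynomial in $(v,s)$. Expanding $\chi$ near $v=s$, we get, uniformly in $s$,
\begin{equation}\label{three}
\begin{gathered}
\int_0^\infty\frac\chi D\,dv=\chi(s)\log m+O(1),\qquad
\int_0^\infty\frac{\alpha^2\chi}{D^3}\,dv=2\chi(s)+o(1),\\
\int_0^\infty\frac{\xi\chi}{D^3}\,dv=O(\log m).
\end{gathered}
\end{equation}
In the last integral, the constant term of the expansion about $\xi=0$ cancels by oddness.

Gaussian integration by parts gives, for $i=1,3$,
\[
I_i(0)=\E[(x_1^{i+1}-ix_1^{i-1})n_1]-2\E\big[sv^{(i+1)/2}/D\big].
\]
The first term is bounded. With $\Lambda=2\zeta^2\gamma(\zeta)\log m$, \eqref{three} yields $I_1(0)=-(1+o(1))\Lambda$ and $I_3(0)=-(\zeta+o(1))\Lambda$. By \eqref{V0}, at $w=0$,
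\begin{equation}\label{ball1}
2V_a=(3-\zeta+o(1))\Lambda,\qquad2mZ=(\zeta^2-4\zeta+1+o(1))\Lambda .
\end{equation}
The quadratic equals $\frac6{25}$ at $\zeta=\frac15$ and $-\frac29$ at $\zeta=\frac13$.

In $Y$ the terms of order $\log m$ cancel, so we need an exact identity. We have $I_1(0)=\E[\phi]$, where
\[
\phi=(x_1x-e_1)\cdot n=\frac{(v-1)(v-s)-2sv}D .
\]
To obtain $I_1(c)$, one replaces $v-s$ by $v-s+c$ in the numerator and in $D$. This changes $n$ by at most $2|c|/D$, and $(1+|x|^2)/D$ is integrable for $d\ge3$. So, for fixed $d$, dominated convergence gives $I_1(c)=I_1(0)+c\,\E[\psi]+o(c)$, where
\[
\psi=\frac{(v-1)\beta+2sv(v-s)}{D^3}.
\]
Since $c=zw$, it follows that
\begin{equation}\label{ball2}
Y=\frac w{2\zeta}\,\Xi+o(w)\ \text{ as }w\to0,\qquad\Xi=2\zeta\,\E[\psi]+2mV_b|_{w=0}.
\end{equation}
Integrating by parts, and using $y\cdot\nabla_y\phi=2s\,\partial_s\phi$, we find
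\[
2mV_b|_{w=0}=\E[x_1(|y|^2-m)\kappa^0]=\E\Big[(|y|^2-m)\phi+\frac{4sv}D\Big]=\E\Big[2s\,\partial_s\phi+\frac{4sv}D\Big].
\]
Direct differentiation gives $\partial_s\phi=-\psi-2v/D-2zv\phi/D^2$. Therefore
\[
\Xi=2\E[(\zeta-s)\psi]+\E\Big[\frac{\beta\,\big(2sv-(v-1)(v-s)\big)}{D^3}\Big].
\]
Note that $\beta=\alpha^2v/(s(1-z))$, and that $v-s=\xi-2zs$ with $2zs=O(\alpha^2)$. By \eqref{three}, the average of $\psi$ over $v$ is $O(\log m)$ for $s\in[\frac1{10},1]$. So the first term of $\Xi$ is $O(m^{-1/2}\log m)+o(1)$. By \eqref{three} again, the second term tends to $4\zeta^2\gamma(\zeta)>0$.

We now fix $d$ so large that $\Xi>0$, that $V_a>0$ at $w=0$, and that $Z(z_-,0)>0>Z(z_+,0)$. This is possible by \eqref{ball1}. Also $1-mz\ge\frac23$. By continuity and \eqref{ball2}, (R1)--(R3) hold for small $w_0$.
\end{proof}

\begin{lemma}\label{l4}
For every $d\ge2$ there are $\theta,\delta>0$ such that the norm
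\begin{equation}\label{hex}
H(q)=\max\{\delta|q_1|,|q'|\}+\theta|q'|,\qquad q=(q_1,q'),
\end{equation}
satisfies {\rm(R1)--(R3)} with $j=0$, for some rectangle $\cR$.
\end{lemma}

\begin{proof}
Write $z=\delta B/2$ with $B>0$. As $\delta\to0$, the field whose divergence is $\kappa^c$ converges boundedly and almost everywhere to
\[
n^c=\Big(0,\ -\sgn(x_1)\frac y{|y|}\big(\theta+1_{\{B|y|>|x_1+c/x_1|\}}\big)\Big).
\]
The same is true along convergent sequences of $(B,c)$. So $V$ converges, locally uniformly in $(B,w)$, to the continuous field given by \eqref{V} with $\kappa^c=\dv n^c$, and $Z$ converges to the corresponding $-V_b$. We first compute with these limits. Formula \eqref{V0} still applies to them.

Let $X$ be $B$ times the length of a standard Gaussian vector in $\R^d$. Weighting the law of $B|y|$ by $|y|$ and normalizing gives the law of $X$. Hence, for $i=1,3$ and $\mu=\sqrt{2/\pi}\,\E|y|$, integration by parts in $y$ gives
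\[
I_i(c)=-\mu\int_0^\infty s^i\big(\theta+\mathbb P(X>|s+c/s|)\big)e^{-s^2/2}\,ds .
\]
Let $M_0$ and $M_2$ be the means of $e^{-X^2/2}$ and $X^2e^{-X^2/2}$, that is,
\[
M_0=(1+B^2)^{-d/2},\qquad M_2=dB^2(1+B^2)^{-d/2-1}.
\]
By Fubini's theorem,
\[
I_1(0)=-\mu(1+\theta-M_0),\qquad I_3(0)=-\mu(2+2\theta-2M_0-M_2).
\]
The density of $X$ is bounded and continuous, so $I_1'(c)$ exists and is continuous in $(B,c)$. Differentiating under the integral gives $I_1'(0)=\mu M_0$. Thus, at $w=0$,
\[
2V_a=\mu(1+\theta-M_0+M_2)>0,\qquad2mZ=\mu(M_0+M_2-1-\theta),
\]
and, locally uniformly in $B$,
\[
Y=\tfrac12\mu w\,(3M_0-M_2-1-\theta)+o(w).
\]

The function $M_0+M_2=(1+(d+1)B^2)(1+B^2)^{-d/2-1}$ equals $1$ at $B=0$ and is strictly increasing for $0<B^2<1/(d+1)$. Let $B_*^2=1/(2d)$, which lies in this range because $d\ge2$. We define $\theta>0$ by $1+\theta=(M_0+M_2)(B_*)$. Then $Z$ changes sign strictly at $B_*$. At that point,
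\[
3M_0-M_2-1-\theta=2(M_0-M_2)>0,
\]
because $M_2/M_0<dB_*^2=\frac12$.

We choose $B_-<B_*<B_+$ close to $B_*$, and then $w_0<\frac12$ small. The limits of $V_a$, $Z$ and $Y$ then have the required strict signs on $[B_-,B_+]\times[-w_0,w_0]$. For small $\delta$, (R1)--(R3) follow with $z_\pm=\delta B_\pm/2$.
\end{proof}

\noindent{\it Proof of Theorem {\rm\ref{t1}} (completed).} Dilating $U$ multiplies $V$ by a positive constant, so case (a) follows from Lemmas \ref{l2} and \ref{l3}.

For case (b), replace the norm \eqref{hex} by
\[
\int H(q+\delta'|q|\xi)\,\varphi(\xi)\,d\xi+\delta'|q|,
\]
where $\varphi$ is a radial mollifier and $\delta'>0$. This is the standard regularization of a support function \cite[Section 3.4]{Sch}. It defines a convex body with $C^\infty$ boundary of positive curvature, which is axisymmetric and symmetric about the origin. As $\delta'\to0$, this body converges to the original one. Conditions (R1)--(R3) are strict inequalities on compact sets, and $V$ is continuous in $U$. So they persist for small $\delta'$, and Lemma \ref{l2} applies.\hfill$\Box$

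\section{Proof of Theorem \ref{t2}}

In this case the singularity appears at a nondegenerate critical point of $p$. For a symmetric positive definite matrix $A$, let
\[
v(A)=\E\big[\nabla\dv(H_q(Ax))\big],\qquad\bar u(A)=\E[H_q(Ax)] .
\]
Both functions are smooth and homogeneous of degree $0$ in $A$. The vector $\bar u(I)$ is the Steiner point of $U$. We have
\begin{equation}\label{steiner}
v(A)=A\,\frac d{d\theta}\bar u(A+\theta I)\Big|_{\theta=0}.
\end{equation}
Indeed, for a smooth function $H$, Gaussian integration by parts shows that the $i$-th component of each side is $\sum_{j,l,n}A_{ij}A_{ln}\E[\partial_{jln}H(Ax)]$. The general case follows by mollification, since both sides are integrals of $H_q$ against Schwartz functions.

Suppose that $v\equiv0$. By \eqref{steiner}, $\bar u(A)=\bar u(A+\theta I)=\bar u(I+A/\theta)$ for all $\theta>0$. Letting $\theta\to\infty$ gives $\bar u(A)=\bar u(I)$. Now let $A\to e\otimes e$, where $|e|=1$. Then $e\cdot H_q(Ax)$ tends to $H(e)$ if $e\cdot x>0$, and to $-H(-e)$ if $e\cdot x<0$. Thus
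\[
H(e)-H(-e)=2e\cdot\bar u(I)\qquad\text{for all }e .
\]
This says that $U$ is symmetric about $\bar u(I)$, contrary to the hypothesis. So we can fix $A$ with $v(A)\ne0$.

We solve \eqref{resc} with the datum given by Proposition \ref{p3} for $J=\frac12Ax\cdot x$. By Proposition \ref{p1}, for small $\eps$ the function $p(0,\cdot)$ has a local minimum $x_0$ near the origin. Its Hessian $A'$ there is close to $\lambda A$, so $v(A')\ne0$. Also $\rho(0,x_0)>0$. By \eqref{bounds},
\[
s^{-1/2}\nabla p(-s,x_0+\sqrt s\,x)\to A'x\qquad\text{as }s\downarrow0 .
\]
With $f=\eps\rho u$, dominated convergence now gives
\[
s\,\big(\nabla S_s\dv f(-s)\big)(x_0)\to v_0:=\eps\rho(0,x_0)\,v(A')\ne0 .
\]
We use \eqref{rhotau} at the time $0$ of system \eqref{resc} and obtain $\nabla\rho^\tau(x_0)=-(v_0+o(1))\log(1/\tau)$. Then \eqref{incr} gives \eqref{sing} with $e=-v_0/|v_0|$.\hfill$\Box$

\section{Proof of Theorem \ref{t3}}

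The proof rests on a time reversal symmetry of the one-dimensional system. For quadratic $H$, this symmetry is known in the weak noise theory of the KPZ equation (see, e.g., \cite{SM}).

We take $\nu=\frac12$ and let $L$ be the Lipschitz constant of $H$. By Proposition \ref{p1}, it suffices to treat $\rho_0\in C_0^\infty$ and a smooth $H$ whose derivatives of positive order are bounded. Put $q=p_x$. The functions $\rho$ and $q$ are bounded. If they belong to $L^\infty(0,T;H^s)$, then so do $\rho H'(q)$ and $H(q)$, and \eqref{duh} places $\rho$ and $q$ in $L^\infty(0,T;H^{s+1/2})$. So the solution is smooth on $[0,T]\times\R$, and all its derivatives tend to $0$ as $|x|\to\infty$, uniformly in $t$. Passing to a frame that moves with velocity $H'(0)$, we may assume that $H'(0)=0$ and $|H'|\le2L$.

We set
\[
\tilde\rho=\rho-q_x,\qquad j=\rho H'(q)-\tfrac12\rho_x,\qquad\tilde\jmath=\tilde\rho H'(q)+\tfrac12\tilde\rho_x .
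\]
The first equation of the system reads $\rho_t+j_x=0$. The $x$-derivative of the second is $q_t+\frac12q_{xx}+H'(q)q_x=\rho_x$, that is, $q_t=\tilde\jmath-j$. It follows that $\tilde\rho_t+\tilde\jmath_x=0$. This is a backward Fokker--Planck equation for $\tilde\rho$, and $\tilde\rho(T)=\rho(T)\ge0$. Hence $\tilde\rho\ge0$.

Differentiating the two fluxes in $t$, we obtain
\begin{equation}\label{coop}
\begin{aligned}
j_t-\tfrac12j_{xx}+H'(q)j_x&=\rho H''(q)(\tilde\jmath-j),\\
-\tilde\jmath_t-\tfrac12\tilde\jmath_{xx}-H'(q)\tilde\jmath_x&=\tilde\rho H''(q)(j-\tilde\jmath).
\end{aligned}
\end{equation}
The coefficients $\rho H''$ and $\tilde\rho H''$ are nonnegative. Moreover $\tilde\jmath(T)=-j(T)$, because $q(T)=0$ and $H'(0)=0$.

Let $M$ be the maximum of $|j|$ and $|\tilde\jmath|$ over $[0,T]\times\R$. We may assume that $M>0$. By \eqref{coop}, the functions $\phi=M\pm j\ge0$ satisfy
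\[
\phi_t-\tfrac12\phi_{xx}+H'(q)\phi_x+\rho H''(q)\phi=\rho H''(q)(M\pm\tilde\jmath)\ge0 .
\]
They tend to $M$ at infinity, so the strong maximum principle gives $|j|<M$ for $0<t\le T$. In the same way, $|\tilde\jmath|<M$ for $0\le t<T$. Also $|\tilde\jmath(T)|=|j(T)|<M$. Therefore
\[
M=|j(0)|_\infty\le\tfrac12|\rho_0'|_\infty+2L|\rho_0|_\infty .
\]
Since $|\rho_x|\le2M+4L\rho$, the theorem follows from \eqref{bounds}.\hfill$\Box$

\end{document}
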